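# Consistency of prediction strength: a correction and a simpler argument

Claude

*Autonomous unpublished manuscript*

**Abstract**

The consistency theorem for prediction strength concerns $k_0$ well-separated balls. It asserts that the statistic tends to 1 at $k=k_0$ and is at most $2/3+o_p(1)$ for $k>k_0$. We show that the second assertion is false when the statistic is averaged over splits of one sample, and that no fixed threshold below 1 gives a consistent estimate. We give elementary proofs of the first assertion and of consistency of the largest maximizer. The constant $2/3$ survives as a bound on the mean. We prove this for $k\le 2k_0$, and with an additional term for larger $k$.

## 1 Introduction

Prediction strength chooses the number of clusters by asking how well one half of a dataset predicts the clustering of the other half. It was introduced by Tibshirani, Walther, Botstein & Brown (2001), henceforth TWBB; see also Tibshirani & Walther (2005). For $k$-means on $k_0$ well-separated balls, Theorem 1 of TWBB states that

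$$\mathrm{ps}(k_0)=1+o_p(1),\tag{1}$$

$$\sup_{k_0<k\le M}\mathrm{ps}(k)\le \tfrac23+o_p(1),\tag{2}$$

and deduces that the estimated number of clusters is consistent.

Their proof, the only one we know, works out the case of a ball with two centroids. Its display (11) replaces an average over splits by an expectation over two independent hyperplanes. But all splits share the same data, so their average need not approach its expectation.

The closest later work is on clustering stability. Ben-David, von Luxburg & Pál (2006) showed that symmetry causes instability, and von Luxburg (2010) surveys the resulting theory, which compares independent samples. Recovery of separated balls with $k=k_0$ centroids is studied by Iguchi et al. (2017), among others.

**The theorem cannot be proved as stated, because (2) is false.** In this paper we disprove (2), prove (1), and recover consistency for every fixed $M$. We also prove a version of (2) in expectation. There we fall short of the full range: for $k>2k_0$ our bound has an extra term, which tends to zero as $k\to\infty$ but which we have not removed.

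The argument needs no central limit theorem for $k$-means and no U-processes. A one-line inequality replaces the density of a random angle and the integral comparison used by TWBB. Much of the space goes to geometric facts that their proof assumes.

Section 2 gives the definitions. Section 3 describes the optimal clusterings of the population, and Section 4 passes to samples. Section 5 proves the corrected theorem, and Section 6 disproves (2). Section 7, which is not needed elsewhere, bounds the mean for larger $k$.

## 2 Prediction strength for separated balls

Let $B_1,\dots,B_{k_0}$ be unit balls in $\mathbf R^d$, $d\ge2$, whose centers $m_i$ are at least 4 apart. Let $\mu$ be the sum of their uniform probability measures. The data are $n$ independent draws from $P=\mu/k_0$, with $n$ even.

A *split* divides the indices into a test half and a training half, independently of the data. Each half is clustered by exact $k$-means. For each test cluster, take the proportion of its pairs that have the same nearest training centroid (say 1 for a singleton). Let $S(k)$ be the smallest of these proportions. Then $\mathrm{ps}(k)$ is the average of $S(k)$ over $L=L_n\ge1$ splits. Every split gives $S(k)$ the same distribution.

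Fix $M>k_0$ and put

$$\hat k(\varepsilon)=\max\{k\le M:\ \mathrm{ps}(k)\ge1-\varepsilon\}.$$

Since $\mathrm{ps}(1)=1$, the estimate $\hat k(0)$ is the largest maximizer of $\mathrm{ps}$. TWBB propose it in their Section 3, and recommend $\hat k(0.1)$ or $\hat k(0.2)$ in practice.

Let $K$ be the convex hull of the balls. For a configuration of centroids $C\in K^k$, write

$$f_C(x)=\min_{c\in C}|x-c|^2,\qquad W(C)=Pf_C,$$

and let $\mathcal O_k$ be the compact set of minimizers of $W$. The *cells* of $C$ are its Voronoi regions within the balls, and we ignore null sets. Minimizing $W$ is equivalent to finding a partition into $k$ sets of least total cost, where

$$\mathrm{cost}(U)=\min_c\int_U|x-c|^2\,d\mu.$$

An optimal configuration has $k$ distinct centroids, each the mean of a cell of positive mass (Graf & Luschgy 2000, Theorem 4.1).

The population analogue of $S(k)$ is

$$s(C,C')=\min_U\sum_V\Big(\frac{P(U\cap V)}{P(U)}\Big)^2,$$

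where $U$ and $V$ run over the cells of $C$ and $C'$ of positive mass. Hyperplanes are null, so $s$ is continuous at every point of $\mathcal O_k\times\mathcal O_k$.

We use two textbook facts about the empirical measure $Q_m$ of $m$ draws from a law $Q$ on $K$. First, $Q_m(A)\to Q(A)$ almost surely, uniformly over intersections $A$ of at most $2k$ halfspaces (Vapnik & Chervonenkis 1971). Second, since $f_C(x)$ is uniformly bounded and uniformly Lipschitz in $C$,

$$E\sup_{C\in K^k}|Q_mf_C-Qf_C|\le\kappa/\sqrt m,\tag{3}$$

with $\kappa$ independent of $Q$ and $m$ (van der Vaart 1998, Example 19.7 and Corollary 19.35).

## 3 Optimal clusterings of the population

Let $D(a)$ be the optimal cost of one ball with $a\ge1$ centroids, so that $0<D(a)<1$. Set $D(0)=2$.

**Lemma 1** *Let $k\ge k_0$. Every cell of an optimal configuration lies in a single ball. Each ball is clustered optimally, and the numbers $a_i\ge1$ of cells in the balls minimize $\sum_iD(a_i)$ subject to $\sum_i a_i=k$.*

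**Proof:** We first show that capping squared distances at 2 does not help on a single ball $B$, which we center at 0. That is,

$$\int_B\min(2,f_C)\,d\mu\ge D(a)\qquad\text{for all }C\in B^a.\tag{4}$$

For $a=0$ this is the definition. For $a\ge1$, let $C$ minimize the left side. If $0\in\mathrm{conv}\,C$, then every $x\in B$ has a centroid $c$ with $\langle x,c\rangle\ge0$. Hence $f_C\le2$ on $B$, and (4) follows.

Otherwise we use a reflection, as in Alexandrov's method of moving planes. Let $\tau$ reflect in a hyperplane strictly separating 0 from $C$. Then $\tau C\in B^a$, and replacing $C$ by $\tau C$ amounts to replacing the domain of integration $B$ by $\tau B$. Each $y\in\tau B\setminus B$ lies on the same side as $C$, so $f_C(y)<f_C(\tau y)$. The inequality remains strict after capping for $y$ just outside $B$ near $c/|c|$, where $c\in C$. Thus $\tau C$ does strictly better than $C$, a contradiction.

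Now take an optimal cell $U$ of mass $w$. Let its pieces $U\cap B_i$ have masses $w_i$ and means $z_i$. Means of different pieces are more than 2 apart, so

$$\mathrm{cost}(U)-\sum_i\mathrm{cost}(U\cap B_i)=\frac1w\sum_{i<j}w_iw_j|z_i-z_j|^2\ge\frac2w\Big(w^2-\sum_iw_i^2\Big)\ge2\big(w-\max_iw_i\big).$$

The first inequality is strict if $U$ has two or more pieces.

Assign $U$ to a ball containing its largest piece. The cost of $U$ then covers the cost of that piece, plus 2 per unit mass for the rest of $U$. If $a_i$ cells are assigned to $B_i$, then by (4) the total cost is at least $\sum_iD(a_i)$, strictly so if some cell has two or more pieces.

An allocation minimizing this sum has no $a_i=0$. Indeed, moving a centroid to an empty ball from a ball with at least two gains more than 1 and loses less than 1. The minimal sum is therefore attained by clustering the balls separately, and equality must hold throughout. $\square$

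The next lemma is needed only for the constant $2/3$. Its first step is the classical log-concavity argument for uniqueness of a quantizer (Fleischer 1964). For the disc, see also Roychowdhury (2017).

**Lemma 2** *If $k_0<k\le2k_0$, an optimal configuration leaves each ball whole or cuts it into two half-balls.*

**Proof:** Two optimal cells in the unit ball are separated by a hyperplane equidistant from their means, say $x_1=t$ with $0\le t<1$. On its two sides, the distance $y$ to the hyperplane has densities proportional to $\phi(y+t)$ and $\phi(y-t)$, where $\phi(y)=(1-y^2)_+^{(d-1)/2}$. If $t>0$, their ratio is nonconstant, and it is nonincreasing by log-concavity. The mean distances would then differ. Hence $t=0$.

Put $\Delta_b=D(b-1)-D(b)$. Let $p_i$ and $c_i$ be the masses and means of $b\ge3$ optimal cells in one ball. Merging cells $i$ and $j$ adds $p_ip_j|c_i-c_j|^2/(p_i+p_j)$ to the cost, and this is at least $\Delta_b$. Multiplying by $p_i+p_j$ and summing gives

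$$(b-1)\Delta_b\le\sum_{i<j}p_ip_j|c_i-c_j|^2=D(1)-D(b)=\Delta_2+\dots+\Delta_b.$$

For $b=3$, equality would make all three mergers optimal, so all three cells would have mass $1/2$. Thus $\Delta_3<\Delta_2$, and by induction $\Delta_b<\Delta_2$ for all $b\ge3$.

If some ball had $b\ge3$ centroids, another would have just one, since $k\le2k_0$. Transferring a centroid would save $\Delta_2-\Delta_b>0$. $\square$

## 4 Effects of sampling

Let $\hat C$ and $\hat C'$ be the test and training centroids for one split. For $R\in SO(d)$, let $T_R$ rotate each ball by $R$ about its own center, fixing all other points. It preserves $P$, and by Lemma 1 it preserves $\mathcal O_k$.

**Lemma 3** *Let $k\ge k_0$.*

*(a) Outside an event of probability $O(e^{-cn})$, for some $c>0$, both $\hat C$ and $\hat C'$ assign every point of every ball to a centroid in that ball.*

*(b) $S(k)=s(\hat C,\hat C')+o_p(1)$.*

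*(c) Every subsequence has a further subsequence along which $S(k)$ converges in law to $s(C,T_RC')$. Here $C,C',R$ are independent, $C$ and $C'$ have a common law on $\mathcal O_k$, and $R$ is uniform on $SO(d)$.*

**Proof:** We begin with the usual consistency argument (Pollard 1981). Outside any open neighborhood of $\mathcal O_k$, the function $W$ exceeds its minimum by a positive constant. Hoeffding's inequality on a finite net of $K^k$ therefore puts $\hat C$ and $\hat C'$ in that neighborhood, except with probability $O(e^{-cn})$.

By Lemma 1, a configuration near $\mathcal O_k$ has all its centroids in the interiors of the balls, with at least one in each. A point is at distance less than 2 from the centroids in its own ball, and more than 2 from the others. This proves (a).

If $N(A)$ counts the test points in $A$, the proportion for a test cell $U$ is

$$\sum_V\frac{N(U\cap V)\,(N(U\cap V)-1)}{N(U)\,(N(U)-1)}.$$

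Cell masses are bounded below near $\mathcal O_k$, so the uniform law for intersections of halfspaces gives (b).

For (c), apply $T_R$ to the training half. This preserves the joint law of the two halves. It also preserves the sum of squares of every partition whose blocks each lie in one ball. By (a), the optimal partitions before and after rotation are both of this kind, with probability tending to one.

The optimal partition is almost surely unique, because the sums of squares of two distinct partitions differ by a nonzero polynomial in the data. So, with probability tending to one, the new training centroids are $T_R\hat C'$. By (b), $S(k)$ has the law of $s(\hat C,T_R\hat C')+o_p(1)$. Finally, pass to a subsequence along which the law of $\hat C$ converges, and use the continuity of $s$. $\square$

## 5 Asymptotic properties of prediction strength

**Theorem 1**

*(i) $\mathrm{ps}(k_0)=1+o_p(1)$.*

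*(ii) If $k_0<k\le2k_0$, then $\limsup_n E\,\mathrm{ps}(k)\le2/3$.*

*(iii) If $k>k_0$ and $0\le\varepsilon_n\to0$, then $\Pr(\mathrm{ps}(k)\ge1-\varepsilon_n)\to0$.*

*The estimate $\hat k(1/n)$ is consistent for $k_0$. So is the largest maximizer $\hat k(0)$, provided $\log L=o(n)$.*

**Proof:** For $k=k_0$, Lemma 3(a) shows that both clusterings reproduce the balls, except with probability $O(e^{-cn})$. Hence

$$E[1-\mathrm{ps}(k_0)]=O(e^{-cn}),\qquad\Pr(\mathrm{ps}(k_0)<1)=O(Le^{-cn}),\tag{5}$$

which proves (i).

For (ii), by Lemma 3(c) it suffices to bound $E\,s(C,T_RC')$ for fixed $C,C'\in\mathcal O_k$. By Lemma 2, $C'$ halves some ball. If $C$ leaves this ball whole, then $s\le1/2$. Otherwise, as TWBB observe, each test half-ball is divided in proportions $\theta/\pi$ and $1-\theta/\pi$, where $\theta$ is the angle between the two normals. Therefore

$$s\le\tfrac12+\tfrac12(1-2\theta/\pi)^2.$$

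For $d=2$ the angle is uniform on $[0,\pi]$, and the square has mean $1/3$. For $d\ge3$, concavity of the cosine on $[0,\pi/2]$ gives

$$E(1-2\theta/\pi)^2\le E\cos^2\theta=1/d\le1/3.$$

In both cases $E\,s\le2/3$.

For (iii), suppose $s(C,T_RC')=1$. Then each of the $k$ test cells lies in one of the $k$ training cells. All cells have positive mass, so the partitions coincide, and so do their sets of means. But $k>k_0$, so $C'$ has a centroid other than $m_1,\dots,m_{k_0}$. Its image under $T_R$ is uniform on a sphere and almost surely misses the finite set $C$.

Thus no subsequential limit law of $S(k)$ has an atom at 1, and $\Pr(S(k)\ge1-2\varepsilon_n)\to0$. If $\mathrm{ps}(k)\ge1-\varepsilon_n$, then at least half of the splits have $S(k)\ge1-2\varepsilon_n$. By Markov's inequality,

$$\Pr(\mathrm{ps}(k)\ge1-\varepsilon_n)\le2\Pr(S(k)\ge1-2\varepsilon_n)\to0.$$

Both consistency statements follow from (5) and (iii). $\square$

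Suppose one averages instead over $L\to\infty$ *independent* pairs of samples, such as disjoint blocks of the data of growing size. The average then has variance at most $1/L$. So (ii) gives (2) for this modified statistic when $M\le2k_0$.

## 6 Effects of reusing the sample

A sample may happen to favor one optimal configuration so strongly that nearly all of its halves favor it too. The probability of this does not vanish as $n$ grows. We prove it by a change of measure of the kind introduced by Le Cam (see van der Vaart 1998, Chapter 6).

**Theorem 2** *For every $k>k_0$, every $\varepsilon>0$ and every sequence $L_n$,*

$$\liminf_n\Pr(\mathrm{ps}(k)>1-\varepsilon)>0.$$

*Hence (2) is false, and $\hat k(\varepsilon)$ is inconsistent for every fixed $\varepsilon>0$.*

**Proof:** Choose $C_*\in\mathcal O_k$ to maximize $Pf_C^2$ over $\mathcal O_k$. Put

$$f_*=f_{C_*},\qquad h=Pf_*-f_*,\qquad\psi(C)=P[h(f_C-f_*)].$$

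For $C\in\mathcal O_k$ we have $Pf_C=Pf_*$, and so

$$2\psi(C)=Pf_*^2-Pf_C^2+P(f_*-f_C)^2.$$

This is positive unless $f_C=f_*$ on the balls. In that case $C$ is a relabeling of $C_*$, since $x-\frac12\nabla f_C(x)$ is the nearest centroid for almost every $x$.

Let $\delta=\varepsilon/8$. Choose an open neighborhood $G$ of the relabelings of $C_*$ such that $s>1-\delta$ on $G\times G$. On the compact set $K^k\setminus G$, the continuous function $\psi$ is positive wherever $W$ attains its minimum $W(C_*)$. Hence there are $\lambda,\eta>0$ with

$$\lambda\,[W(C)-W(C_*)]+\psi(C)\ge\eta\qquad(C\notin G).$$

Fix $t=2\sqrt2\,\kappa/(\eta\delta)$ and define $dQ=(1+th/\sqrt n)\,dP$. For large $n$ this is a probability measure, and

$$Q(f_C-f_*)=W(C)-W(C_*)+\frac{t\,\psi(C)}{\sqrt n}\ge\frac{t\eta}{\sqrt n}\qquad(C\notin G).$$

Suppose the data are drawn from $Q$. Then $\hat C\notin G$ forces

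$$2\sup_C|Q_{n/2}f_C-Qf_C|\ge t\eta/\sqrt n.$$

By (3) and Markov's inequality, this has probability at most $\delta$. The same holds for $\hat C'$.

For any event $A$ determined by the data and the splits, Cauchy–Schwarz gives

$$\Pr\nolimits_Q(A)^2\le\Big(1+\frac{t^2Ph^2}{n}\Big)^n\Pr\nolimits_P(A)\le e^{t^2Ph^2}\Pr\nolimits_P(A).\tag{6}$$

In particular, Lemma 3(b) remains true under $Q$. So for large $n$,

$$E_Q[1-\mathrm{ps}(k)]=E_Q[1-S(k)]\le3\delta+o(1)\le\varepsilon/2.$$

It follows that $\Pr_Q(\mathrm{ps}(k)>1-\varepsilon)\ge1/2$. By (6),

$$\Pr\nolimits_P(\mathrm{ps}(k)>1-\varepsilon)\ge\tfrac14e^{-t^2Ph^2},$$

and the right side does not depend on $n$. $\square$

## 7 More than two centroids in a ball

For larger $k$ we bound the mean without identifying the optimal cells. The following lemma adapts Theorem 1.1 of Tao (2018) to the sphere. The submodularity argument in its proof is Tao's, following Ruzsa.

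**Lemma 4** *Let $\sigma$ be the uniform law on a sphere about 0, and let $U,V$ have measures $u,v>0$. Put $g=\sigma(U\cap RV)$ with $R$ uniform on $SO(d)$, and $w=(u+v-1)_+$. Then*

$$Eg^2\le\frac{4u^2v^2}{3(u+v)}+\frac{w^3}{3}.$$

**Proof:** Assume $u\le v$ and fix $0<t<u$. Define

$$F(A)=E(\sigma(A\cap RV)-t)_+,\qquad\Phi(x)=\sup_{\sigma(A)=x}F(A).$$

The function $F$ is rotation invariant, and convexity of $(\cdot-t)_+$ gives

$$F(A)+F(A')\le F(A\cap A')+F(A\cup A').$$

If $\sigma(A)=x$, the overlap of $A$ with a rotated copy is continuous in the rotation, has mean $x^2$, and equals $x$ at the identity. Since $SO(d)$ is connected, it takes every value in between. Hence $2\Phi(x)\le\Phi(x-y)+\Phi(x+y)$ for $0\le y\le x(1-x)$. As $\Phi$ is Lipschitz, it is convex.

Now $\Phi(t)=0$. Also $\Phi(1-v+t)=(1-v)(v-t)$, since at that mass the overlap with $RV$ is always at least $t$. For $t\ge w$, convexity yields $E(g-t)_+\le(u-t)(v-t)$. For $t<w$ we have $g\ge t$, so

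$$E(g-t)_+=uv-t=(u-t)(v-t)+t(w-t).$$

Integrating,

$$Eg^2=2\int_0^uE(g-t)_+\,dt\le u^2v-\frac{u^3}3+\frac{w^3}3.$$

The lemma follows from $(u+v)(3v-u)\le4v^2$. $\square$

Let $\gamma_k$ be the supremum of $\mu(U)$ over cells of configurations in $\mathcal O_k$ that contain $m_1$ in their interior. Set $\gamma_k=0$ if there is no such cell. A set of mass $\gamma$ costs at least a constant times $\gamma^{1+2/d}$, while the optimal cost tends to zero as $k\to\infty$. Thus $\gamma_k\to0$.

**Theorem 3** *For every $k>k_0$,*

$$\limsup_nE\,\mathrm{ps}(k)\le\frac23+\frac{\gamma_k}3.$$

**Proof:** Take $C,C',R$ as in Lemma 3(c), and put $m_1=0$. On $B_1$ write $\mu=\int\sigma_r\,\nu(dr)$, where $\sigma_r$ is uniform on the sphere of radius $r$. For cells $U$ of $C$ and $V$ of $C'$ in $B_1$, put $u=\sigma_r(U)$, $v=\sigma_r(V)$ and $g=\sigma_r(U\cap RV)$. We omit terms with $uv=0$. Bounding the minimum by a weighted average and applying Cauchy–Schwarz,

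$$s(C,T_RC')\le\sum_{U,V}\frac{\mu(U\cap RV)^2}{\mu(U)}\le\int\sum_{U,V}\frac{g^2}{u}\,\nu(dr).$$

The triples $(C,C',R)$ and $(C',C,R^{-1})$ have the same law. In expectation we may therefore replace $1/u$ by $(u+v)/(2uv)$. Since $w\le uv$, Lemma 4 gives

$$\frac{u+v}{2uv}\,E_R\,g^2\le\tfrac23uv+\tfrac13u^2v^2\,1(u+v>1).$$

At each radius the $u$'s sum to one, as do the $v$'s. If $\bar u$ and $\bar v$ are the largest, the sum over $U,V$ is at most

$$\tfrac23+\tfrac13\bar u\bar v\,1(\bar u+\bar v>1)\le\tfrac23+\tfrac16\Big[\bar u\,1(\bar u>\tfrac12)+\bar v\,1(\bar v>\tfrac12)\Big].$$

A convex cell without 0 in its interior lies in a halfspace through 0, so it occupies at most half of each sphere. At most one cell of each configuration has 0 in its interior. Each term in brackets therefore has $\nu$-integral at most $\gamma_k$. $\square$

We do not know whether the term $\gamma_k/3$ can be dropped for all $k>2k_0$. The consistency statements of Theorem 1 do not depend on this.
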